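\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newcommand{\eps}{\epsilon}
\newcommand{\len}{\mathrm{len}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\prev}{\mathrm{prev}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Optimal-space random access for grammars of size at least $\sqrt n$,\\ with an online competitive variant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A grammar with $g$ binary rules that generates a string of length $n$ can be written in $g\log g+O(g)$ bits. Known encodings with fast random access also pay for the lengths of the variables, and those that guarantee logarithmic time are at least twice as large. We show that this cost can be removed for \emph{every} grammar with $g\ge\sqrt n$, a range that includes all LZ78 parses. Such a grammar can be stored in $g\log g+O(g)$ bits with access time $O(\log^3 n)$, or in $(1+\eps)g\log g+O(g)$ bits with access time $O(\eps^{-2}\log n)$. The first size is optimal up to $O(g)$ bits. In both bounds, $g\log g$ can be replaced by the entropy of the given grammar.

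In the same range, and given a bound on the input length, we obtain a randomized append-only encoding with overhead $\eps g\log g$ and polylogarithmic access time. This extends the competitive scheme of Dutta, Levi, Ron and Rubinfeld from LZ78 to arbitrary grammars produced online. For grammars of any size we obtain $(1+\delta)g\log g$ bits and time $O(n^\delta)$, for every fixed $\delta>0$ and large $n$. A reduction from addition circuits gives evidence that polylogarithmic time is hard to reach for much smaller grammars.
\end{abstract}

\section{Introduction}
How much longer must a compressed file be if any one of its symbols is to be readable quickly? Dutta, Levi, Ron and Rubinfeld~\cite{DLRR} asked this in a competitive form: the file should be at most $1+\eps$ times as long as the output of a given compressor, on every input. They achieved this for LZ78~\cite{LZ78}, with an online scheme. They also observed that the known solution for general grammar-based compression~\cite{BLRSSW} loses a constant factor.

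That factor has since been reduced, but not removed. Its main source is easy to identify. To descend through a rule $X\to YZ$ one has to know the length of the string generated by $Y$. In LZ78 this length is a depth in a trie, and a sparse sample of depths determines the others after a short walk. In a general grammar it is the number of paths in a directed acyclic graph, and the walk branches at every step. The lengths are therefore stored. They are determined by the rules, yet on repetitive inputs they can occupy as much space as the rules.

We show that the lengths can be carried by the \emph{names} of the variables, which the rules must contain in any case. This works at almost no cost as long as the grammar has size at least $\sqrt n$.

\subsection{Our Results}
We measure a grammar $G$ by its number of phrases $m$, which is $g+1$ for $g$ binary rules, and by its entropy $H(G)\le m\log m$. Both are defined in Section~\ref{sec:prel}. Any encoder that writes the labels of the phrases in one prefix-free code spends at least $H(G)$ bits.

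Our main result (Theorem~\ref{thm:main}) is that, for every grammar and every integer $1\le\tau\le\log n$, there is an encoding of
\[
H(G)+m\log\Bigl(1+\frac n{m^2}\Bigr)+O\Bigl(m+\frac{m\log n}\tau\Bigr)
\]
bits that supports access in worst-case time $O(\tau^2\log n)$. The second term is always $O(\sqrt n)$, and it is at most $m$ when $m\ge\sqrt n$. The table compares the bounds for binary rules and $g\ge\sqrt n$, omitting $O(g)$ bits.
\begin{center}
\begin{tabular}{lll}
 & bits & access time\\\hline
Maruyama et al.~\cite{MTSS} & $g\log g+g\log(n/g)$ & $O(\text{height of }G)$\\
Takasaka and I~\cite{TI} & at least $g\log g+g\log n$ & $O(\log n)$\\
This paper & $(1+\eps)\,g\log g$ & $O(\eps^{-2}\log n)$\\
This paper & $g\log g$ & $O(\log^3n)$
\end{tabular}
\end{center}
The size in the last row is optimal up to $O(g)$ bits whenever $n$ lies between $c\,g\log^2g$ and $g^2$, for a constant $c$. This holds even for encodings that answer no queries (Theorem~\ref{thm:lb}). For irreducible grammars with $m\ge\sqrt n$, such as those of Sequitur~\cite{NW}, the size is at most $(1+\eps)H(G)$ on each sufficiently long input (Corollary~\ref{cor:comp}). The condition $m\ge\sqrt n$ is mild: all four repetitive collections in~\cite[Table 2]{GIM} satisfy it.

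Next we give a randomized online scheme (Theorem~\ref{thm:online}). It receives a grammar as it is being built, only appends to its output, and supports access to everything encoded so far. It needs an upper bound $N$ on the input length, and $\eps\ge1/\sqrt{\log N}$. Once $m\ge\sqrt N$, with high probability its overhead over a plain listing of the grammar is $O(\eps m\log m)$ bits and its access time is $O(\eps^{-6}\log^2N)$.

Below the threshold $\sqrt n$ our results are weaker. If $n\le m^C$, then $H(G)+O(\eps m\log m)$ bits suffice for access time $2^{O((\log n)^{1-\eps/C})}$, for fixed $C$ and $\eps$ (Theorem~\ref{thm:small}). We do not achieve polylogarithmic time there. Theorem~\ref{thm:barrier} shows that doing so for every $C$ would give succinct data structures for all addition circuits of linear size and logarithmic depth.

\subsection{Techniques}
A reference to a variable costs about $\log m$ bits. These bits can hold either of two useful things. One is the \emph{location} of the variable's definition, which does not reveal its length. The other is its \emph{rank} when the variables are sorted by length, which reveals the length but not the location. Storing the permutation between the two would double the space.

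We store ranks, and we do not store the permutation. Suppose that every reference reveals a length. Then the length of the variable defined at a given location is a sum of known quantities, and a perfect hash function turns this length into the rank. So the permutation can be \emph{evaluated} from location to rank, without following any reference. A query needs the opposite direction, and gets it by walking along a cycle of the permutation with a few stored shortcuts.

A rank can reveal about $\log m$ bits of a length. The average phrase has length $n/m$, and this is where the threshold $m=\sqrt n$ comes from. In the online scheme the variables cannot be sorted in advance. We sort segments at $O(1/\eps)$ scales instead. A reference to a nearby variable has a shorter rank, and the bits saved are used to spell out more of the length.

\subsection{Related Work}
Bille et al.~\cite{BLRSSW} obtained $O(\log n)$ access time in $O(g\log n)$ bits, and Ganardi, Je\.z and Lohrey~\cite{GJL} obtained the same by balancing the grammar. Duyster and Kociumaka~\cite{DK} determine the optimal time for almost all space bounds above $g\log n$, up to constant factors. For $g=n^c$ with $0<c<1$, near-linear space requires time $\Omega(\log n/\log\log n)$~\cite{VY,DK}.

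Tabei, Takabatake and Sakamoto~\cite{TTS} showed that representing a grammar requires $g\log g-O(g)$ bits. The encoding of~\cite{MTSS} meets this bound if access to the string is not required. Sadakane and Grossi~\cite{SG} reach the high-order entropy of the string with constant access time, but their additive term is too large for highly compressible inputs.

The closest earlier idea is due to Gagie et al.~\cite{GIM}. Their practical encoding identifies a variable by its length and its offset among the variables of that length. Each rule stores one length and two offsets, and access takes time proportional to the height. What we add is the observation that the map from locations to such names can be computed and then inverted, so that it need not be stored.

Several other ingredients are borrowed. Inversion along cycles is due to Hellman~\cite{Hel} and Munro et al.~\cite{MRRR}; Grossi, Orlandi and Raman~\cite{GOR} apply it to a permutation computed by hashing. Perfect hashing in rounds appears in~\cite{MSSZ}, and grouping symbols by frequency in~\cite{BCGNN}. Counting occurrences to bound the number of jumps comes from~\cite{GJL}, and biased search among phrases from~\cite{BLRSSW,SNYI}. The online scheme uses the heavy paths of~\cite{BLRSSW}, the random marking of~\cite{DLRR}, and Jacobson's pioneers~\cite{Jac}. Section~\ref{sec:small} uses Valiant's depth reduction~\cite{Val}.

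\section{Preliminaries}\label{sec:prel}
Logarithms are binary, and $[b]=\{0,\dots,b-1\}$. The input is a string $x=x[1]\cdots x[n]$ over the alphabet $[\sigma]$, with $n\ge2$.

\paragraph{Grammars and phrases.}
In a grammar $G$ for $x$, each variable has one rule, whose right-hand side has at least two symbols. The rules are acyclic, every variable is reachable from the start variable, and the start variable generates $x$. We write $\len(X)$ for the length of the string generated by $X$.

For each variable other than the start, choose one of its occurrences in the right-hand sides and call it its \emph{definition}. Expanding only the definitions gives the \emph{partial parse tree}, which has one internal node for each variable. Each leaf is a letter or a \emph{reference} to a variable. The leaves cut $x$ into $m$ \emph{phrases}, and each node covers an interval of consecutive phrases. The tree has fewer than $2m$ nodes.

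Let $f(a)$ be the number of leaves labelled $a$, and put
\[
H(G)=\sum_a f(a)\log\frac m{f(a)}\le m\log m .
\]
This is the grammar entropy of Kieffer and Yang~\cite{KY}. Neither $m$ nor $H(G)$ depends on the choice of definitions.

A rule with $k$ symbols increases the maximum length by a factor of at most $k\le2^{k-1}$, and the numbers $k-1$ sum to $m-1$. Hence $\log n\le m\le n$. Outside Section~\ref{sec:online} we assume that every letter occurs in $x$, so $\sigma\le m$.

\paragraph{Word RAM model and standard tools.}
Words have $\Theta(\log n)$ bits, or $\Theta(\log N)$ bits in Section~\ref{sec:online}. Space is the number of bits in the encoding. We use the following known structures. The queries in (T1)--(T4) take constant time.
\begin{itemize}
\item[(T1)] A vector of $b$ bits supports rank and select in $O(b)$ bits~\cite{Jac,Cla}.
\item[(T2)] A list of $k$ non-negative integers with sum at most $S$ supports prefix sums in $k\log(1+S/k)+O(k+\log S)$ bits (the Elias--Fano code~\cite{Eli}).
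\item[(T3)] An ordered tree with $b$ nodes, numbered in preorder, can be stored in $O(b)$ bits so that the children of a node, and the ranks of its first and last leaves, can be found~\cite{NS}.
\item[(T4)] An array of $R$ words supports range maximum queries in $O(R)$ words~\cite{BF}.
\item[(T5)] In a forest that grows by adding leaves, each new node can be given two permanent pointers to ancestors, with the following effect. If a condition holds on an initial part of the path from a node to its root, then the last node of that part can be found with $O(\log D)$ steps and tests, where $D$ is the size of the forest~\cite{Mye}.
\end{itemize}

\section{An Offline Scheme}\label{sec:offline}
\subsection{Names that Reveal Lengths}
The next lemma renames $b$ objects so that each name reveals a key of $\log b$ bits, using a table much smaller than the keys.

\begin{lem}\label{lem:name}
Let $\kappa:[b]\to[b]$ be any function and let $\tau\ge1$ be an integer. There are a permutation $\pi$ of $[b]$ and a table of $O(b+(b\log b)/\tau)$ bits such that, given the name $y=\pi(j)$:
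\begin{enumerate}
\item $\kappa(j)$ can be found in constant time from the table alone;
\item $j$ can be found in time $O(\tau)$, plus $O(\tau)$ evaluations of $\kappa$.
\end{enumerate}
\end{lem}
\begin{proof}
Let class $c$ be the set $\kappa^{-1}(c)$, let $n_c$ be its size, and let $s_c=\sum_{c'<c}n_{c'}$. The members of class $c$ will receive the names $s_c,\dots,s_c+n_c-1$. We store the vector $1^{n_0}0\,1^{n_1}0\cdots1^{n_{b-1}}0$ with (T1). It yields $s_c$ and $n_c$ from $c$, and it yields the class of any name. This gives item~1.

We now choose the order within each class. Take $4b$ slots, and give class $c$ the $4n_c$ slots starting at $4s_c$. Fix a prime $p$ with $4b\le p\le8b$. Elements are placed in rounds. In each round we pick $\alpha,\beta\in[p]$, and every unplaced element $j$, of class $c$ say, tries the slot
\[
4s_c+\bigl(((\alpha j+\beta)\bmod p)\bmod 4n_c\bigr).
\]
It is placed there if the slot is empty and no other element tries it in this round.

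For uniform $\alpha$ and $\beta$, the values $(\alpha j+\beta)\bmod p$ are uniform and pairwise independent. So each other member of the class, whether placed or not, blocks $j$ with probability at most $\lceil p/(4n_c)\rceil/p\le1/(2n_c)$. Thus $j$ fails with probability less than $1/2$, and some choice of $\alpha,\beta$ places at least half of the remaining elements. We use such a choice in every round.

There are $O(\log b)$ rounds, and their parameters take $O(\log^2b)=O(b)$ bits. For $j=0,\dots,b-1$ we store in unary the round in which $j$ was placed. This takes at most $b+b/2+\cdots\le2b$ bits. We also store the vector of occupied slots. Both vectors support (T1). Define $\pi(j)$ as the number of occupied slots before the slot of $j$. Then $\pi$ is a permutation, each class receives the promised names, and $\pi(j)$ can be computed in constant time from $j$ and $\kappa(j)$.

Finally, on every cycle of $\pi$ longer than $\tau$, mark every $\tau$-th element, so that consecutive marks are at most $\tau$ steps apart. At most $2b/\tau$ elements are marked. We store the marks with (T1), and for each mark we store the preceding mark on its cycle. To invert $y$, apply $\pi$ repeatedly, starting at $y$. At the first marked element, which may be $y$ itself, jump to the preceding mark and continue. After $O(\tau)$ steps we find the element that $\pi$ maps to $y$.
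\end{proof}

\subsection{Compression and Random Access Algorithms}
\paragraph{Choosing the tree.}
Let $\occ(X)\le n$ be the number of nodes labelled $X$ in the full derivation tree. For $X$ other than the start, it is the sum of $\occ(P)$ over the occurrences of $X$ in right-hand sides, where $P$ is the variable whose rule contains the occurrence. We choose as the definition of $X$ an occurrence with the largest $\occ(P)$. Then $\occ$ does not decrease from an internal node to an internal child. Moreover,
\begin{equation}\label{eq:occ}
\occ(X)\ge2\,\occ(P)\quad\text{whenever a reference to $X$ is a child of $P$,}
\end{equation}
since this occurrence and the definition each contribute at least $\occ(P)$.

\paragraph{The encoding.}
Number the nodes of the partial parse tree by $[b]$ in preorder, so $m<b<2m$. Let $\len(j)$ be the length of the interval of $x$ covered by node $j$. Apply Lemma~\ref{lem:name} to
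\[
\kappa(j)=\len(j)\bmod b .
\]
Label a reference to the variable defined at node $j$ by $\pi(j)$, and label a letter $a$ by $b+a$. This renaming does not change the frequencies of the labels. Group the phrases into \emph{blocks} of $\tau$ consecutive phrases. The encoding has five parts.
\begin{enumerate}
\item The shape of the tree, stored with (T3).
\item The table of Lemma~\ref{lem:name}.
\item The sequence of labels, in the code of Claim~\ref{clm:code} below.
\item For each phrase $P$, the quotient $\lfloor\len(P)/b\rfloor$, stored with (T2).
\item For each block, its first position in $x$, the address of its first label, and its \emph{priority}. The priority is the largest $\rho$ such that the block covers a position divisible by $2^\rho$. The priorities are stored with (T4).
\end{enumerate}

\begin{clm}\label{clm:code}
The sequence of labels can be stored in $H(G)+O(m)$ bits, so that from the address of a label one can decode it, and find the next address, in constant time.
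\end{clm}
\begin{proof}
Put label $a$ in group $\lfloor\log f(a)\rfloor$. Let $K=O(\log m)$ be the number of non-empty groups. Suppose that group $c$ has $v_c\le m/2^c$ labels, with $F_c$ occurrences in total. The labels lie in $[3m]$, so the sorted lists of all groups can be stored with (T2) in
\[
O\Bigl(\log^2m+\sum_c (c+1)\,m/2^c\Bigr)=O(m)
\]
bits. Encode a label by a prefix-free code for its group, followed by its rank in the group in $\lceil\log v_c\rceil$ bits. For the groups, use the Shannon code of the probabilities $F_c/(2m)+1/(2K)$. Its codewords have at most $\log K+2$ bits, so a table with $O(K)$ entries decodes them. If $a$ is in group $c$, then $F_c\ge v_cf(a)/2$. Hence $a$ costs at most $\log(m/F_c)+\log v_c+3\le\log(m/f(a))+4$ bits.
\end{proof}

\paragraph{Lengths and locations.}
The following operations are each built from the previous ones. In particular, the first three never follow a reference.
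\begin{enumerate}
\item[(a)] The length of a phrase is obtained from its label in constant time. A letter has length $1$. For a reference, item~1 of Lemma~\ref{lem:name} gives the length modulo $b$, and part~4 gives the quotient.
\item[(b)] The label of a phrase and its interval in $x$ are obtained in time $O(\tau)$, by scanning its block.
\item[(c)] The interval of node $j$, and hence $\kappa(j)$, is obtained in time $O(\tau)$, by applying (b) to its first and last leaves.
\item[(d)] The node to which a reference points is obtained in time $O(\tau^2)$, by item~2 of Lemma~\ref{lem:name} and (c).
\end{enumerate}

\begin{clm}\label{clm:search}
Given a node $u$ and a position $p$ in its interval, the phrase $P$ containing $p$ can be found in time $O(\tau+\log(\len(u)/\len(P)))$.
\end{clm}
\begin{proof}
It suffices to find the block containing $p$ and scan it. First test the two blocks that contain the first and last phrases of $u$. If neither contains $p$, search the range of blocks strictly between them. At each step, take a block of maximum priority in the current range. Stop if it contains $p$, and otherwise keep the side of the range that contains $p$.

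Two blocks of equal priority $\rho$ cover distinct odd multiples of $2^\rho$, so a block of larger priority lies between them. The priorities of the tested blocks therefore decrease strictly. They are all at least the priority of the block of $P$, which is at least $\lfloor\log\len(P)\rfloor$. At most one of them is $\log\len(u)$ or more, because the interval of $u$ contains at most one multiple of $2^{\lceil\log\len(u)\rceil}$. This bounds the number of steps.
\end{proof}

\paragraph{The random access algorithm.}
To read $x[\ell]$, start with the root as $u$ and with $p=\ell$. Find the phrase $P$ containing $p$ by Claim~\ref{clm:search}. If $P$ is a letter, return it. Otherwise use (d) to find the node $u'$ to which $P$ refers. Move $p$ to the position that has the same offset in $u'$ as it had in $P$, replace $u$ by $u'$, and repeat.

\begin{thm}\label{thm:main}
Let $G$ be any grammar with $m$ phrases for a string of length $n$, and let $1\le\tau\le\log n$ be an integer. The encoding above has
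\[
H(G)+m\log\Bigl(1+\frac n{m^2}\Bigr)+O\Bigl(m+\frac{m\log n}\tau\Bigr)
\]
bits. Any symbol can be read in worst-case time $O(\tau^2\log n)$, and any substring of length $s$ in worst-case time $O(\tau^2(\log n+s))$.
\end{thm}
\begin{proof}
Parts 1, 2 and 5 take $O(m+(m\log n)/\tau)$ bits, and part 3 takes $H(G)+O(m)$ bits. The $m$ quotients sum to at most $n/b\le n/m$. By (T2), part 4 takes $m\log(1+n/m^2)+O(m)$ bits.

The access algorithm preserves the value of $x[p]$, so it is correct. By~\eqref{eq:occ}, each reference that it follows at least doubles $\occ(u)$. So there are at most $1+\log n$ iterations. An iteration costs $O(\tau^2+\log(\len(u)/\len(P)))$. Since $\len(u')=\len(P)$, the logarithms sum to at most $\log n$.

To recover a substring, we use a recursive procedure whose arguments are a node and a subinterval of its interval. The procedure locates the phrases containing the two ends of the subinterval. No search is needed for an end that coincides with an end of the node. It then goes through the phrases that meet the subinterval, printing the letters and recursing on the references.

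A call that does not cover its whole node contains the image of an end of the requested substring. Such calls and their searches are among those made by the two single-symbol queries for these ends. Every other call handles at least two whole phrases, so there are at most $s$ of those. In total $O(\log n+s)$ phrases are handled, each in time $O(\tau^2)$ apart from the searches.
\end{proof}

Call a grammar \emph{irreducible} if every variable other than the start occurs at least twice in the right-hand sides, and no pair of adjacent symbols has two non-overlapping occurrences there. The irreducible grammars of~\cite{KY} and the grammars of Sequitur~\cite{NW} have these properties.

\begin{cor}\label{cor:comp}
Every grammar has an encoding of $H(G)+O(m+\sqrt n)$ bits with access time $O(\log^3n)$. If $m\ge\sqrt n$ and $0<\eps\le1$, it has an encoding of $H(G)+\eps m\log m+O(m)$ bits with access time $O(\eps^{-2}\log n)$. If in addition $G$ is irreducible and $n$ is large enough in terms of $\eps$, then $(1+\eps)H(G)$ bits suffice for this access time.
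\end{cor}
\begin{proof}
For the first statement, take $\tau=\lfloor\log n\rfloor$ and use $\log(1+y)\le2\sqrt y$. For the second, take $\tau=\min\{\lceil c/\eps\rceil,\lfloor\log n\rfloor\}$ with a large constant $c$, and use $\log n\le2\log m$.

For the third, it suffices to show that $H(G)=\Omega(m\log m)$ and to rescale $\eps$. The right-hand sides have total length at least $m$, so they contain at least $m/3$ disjoint pairs of adjacent symbols. These pairs are distinct. Call a symbol $a$ rare if $f(a)\le m^{2/3}$. At most $m^{1/3}$ symbols are not rare, so at least $m/3-m^{2/3}$ of the pairs contain a rare symbol. At least half of the occurrences of each symbol are leaves. Hence $\Omega(m)$ leaves have rare labels, and each contributes at least $\frac13\log m$ to $H(G)$.
\end{proof}

\section{An Online Scheme}\label{sec:online}
An online grammar compressor builds its partial parse tree from left to right, as in~\cite{MTSS}. We describe its output as a sequence of \emph{tokens} that act on a stack. Token $j$ creates node $j$, and is one of the following.
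\begin{itemize}
\item \textsc{Letter}$(a)$ pushes a leaf that generates the letter $a$.
\item \textsc{Copy}$(i)$ pushes a leaf that refers to an earlier join node $i$.
\item \textsc{Join} pops two nodes and pushes a new variable with these two children.
\end{itemize}
The leaves are the phrases, and their concatenation is the string generated so far. Longer rules are formed by repeated joins, so every grammar can be listed in this way. For example, an LZ78 codeword becomes two leaves and a join. With $m$ phrases there are fewer than $2m$ tokens. If $r$ of the phrases are copies, the \emph{plain listing} with fixed-width references takes $r\log m+(m-r)\log\sigma+O(m)$ bits.

Our encoder appends bits to a single stream after each token, and never changes earlier bits. A query is given only the stream, its current length, and the parameters. We are given a bound $N\ge\sigma$ on the length of the string, and $1/\sqrt{\log N}\le\eps\le1$. Set
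\[
w=\log N,\qquad B=2^{\lceil\eps w\rceil},
\]
and let $\tau$ be the least power of two that is at least $1/\eps^2$. We may assume that $N$ is large. Then $\tau$ divides $B$, and $\log w$ and $1/\eps$ are both $O(\eps w)$.

\paragraph{The high-level idea.}
Whenever a segment of $B^k$ tokens is complete, we apply Lemma~\ref{lem:name} to it and append the table. A copy whose target is at distance between $B^k$ and $B^{k+1}$ uses the name of the target in its segment of $B^k$ tokens. The name reveals the length modulo $B^k$, and the quotient is written explicitly. We can no longer choose the definitions of the variables, so we bound the number of steps by jumping along heavy paths.

\paragraph{Notation.}
Let $\pos(j)$ be the number of symbols generated by the first $j$ tokens, and let $h(j)$ be the height of the stack after token $j$. Put $\pos(0)=h(0)=0$. Let $\prev(j)$ be the last $i<j$ with $h(i)<h(j)$. The subtree of $j$ consists of the tokens in $(\prev(j),j]$, so any two such intervals are nested or disjoint. Also,
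\[
\len(j)=\pos(j)-\pos(\prev(j)),
\]
and the children of a join $j$ are $\prev(j-1)$ and $j-1$.

To \emph{resolve} a child that is a copy is to replace it by its target. The \emph{heavy} child of a join is the longer of its resolved children, with ties going to the left. Following heavy children from a join $X$ leads to a letter. Let $\off(X)$ be the offset of that letter in the string generated by $X$.

\paragraph{The compression algorithm.}
Tokens are grouped into \emph{blocks} of $\tau$, with token $0$ in a dummy block. For each $k\ge2$ with $B^k\le2N$, they are also grouped into \emph{segments} of $B^k$ tokens. There are $O(1/\eps)$ such \emph{scales} $k$. The stream consists of three kinds of items.

An \emph{index} is written immediately after the last token of each segment. It is the table of Lemma~\ref{lem:name} for that segment, with $b=B^k$ and with the key of node $i$ equal to $\len(i)\bmod B^k$.

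A \emph{header} opens the stream, and another is written after each complete block and any indexes that follow it. It holds the number of the next block, the current values of $\pos$ and $h$, and the addresses of the indexes just written. It also holds the pointers of (T5) for the chain of headers.

A \emph{record} is written for each token $j$. Records and headers begin and end with a field of $O(\log w)$ bits that gives their type and length. The contents of a record are as follows.
\begin{enumerate}
\item A letter is written in $\lceil\log\sigma\rceil$ bits.
\item For \textsc{Copy}$(i)$ with $j-i\le B^2$, we write $j-i$ and $\len(i)$.
\item For \textsc{Copy}$(i)$ with $B^k<j-i\le B^{k+1}$ and $k\ge2$, the segment of scale $k$ containing $i$ already has an index. We write $k$, the number of segments of that scale from $i$ to $j$, the name of $i$ in that index, and $\lfloor\len(i)/B^k\rfloor$.
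\item Each join is \emph{marked} independently with probability $1/\tau$. The parent of a marked join $X$ in the \emph{marked forest} is the next marked join on the heavy path from $X$, if there is one. The record of $X$ holds its token number, $\len(X)$, $\off(X)$, and the pointers of (T5) for this forest.
\item For a token of any type, if $\prev(j)$ lies in an earlier block, we write the number of that block. We omit it if an earlier token in the block of $j$ has already written the same number.
\end{enumerate}
In items 2 and 3, each integer is written in binary, preceded by its bit length in $O(\log w)$ bits. Pointers are addresses in the stream, and have $O(w)$ bits.

\begin{clm}\label{clm:children}
Given the stream, a copy can be resolved in time $O(\tau^2w)$. In the same time one can find the resolved children of a join and their lengths.
\end{clm}
\begin{proof}
The last header is found by reading at most $\tau$ records backwards from the end. From it, (T5) finds the header of any block, and hence any index, in time $O(w)$. So the length of a copy can be read from its record in time $O(w)$, by item~1 of Lemma~\ref{lem:name}. Scanning a block then gives $\pos$ and $h$ for all of its tokens in time $O(\tau w)$.

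To find $\prev(j)$, first scan the block of $j$. Suppose that it is not there. Consider the tokens $j'\le j$ of this block for which $\prev(j')$ lies in an earlier block. Their intervals all contain the first token of the block, so they are nested, and $\prev(j')$ does not increase with $j'$. Hence $\prev(j)$ lies in the block whose number was written last under item~5, among the tokens up to $j$. It is the last token there whose height is less than $h(j)$.

Thus $\prev(j)$ and $\len(j)$ take time $O(\tau w)$, and no copy is resolved in the process. A copy written under item~2 is resolved directly. One written under item~3 is resolved with $O(\tau)$ evaluations of $\len$, by item~2 of Lemma~\ref{lem:name}.
\end{proof}

\paragraph{The random access algorithm.}
Find the phrase containing position $\ell$, by searching the headers by position and scanning one block. If it is a letter, return it. Otherwise resolve it, obtaining a join $X$ and an offset $p\in[\len(X)]$. Then repeat the following two steps until a letter is reached.
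\begin{enumerate}
\item If $X$ is marked, jump to the last marked join $Y$ on its heavy path that contains the requested symbol. The offset of the symbol in $Y$ is $p-\off(X)+\off(Y)$, and $Y$ contains the symbol exactly when this number lies in $[\len(Y)]$. The condition holds on an initial part of the path, so (T5) finds $Y$ in time $O(w)$.
\item Move to the resolved child that contains the symbol, using Claim~\ref{clm:children}, and update the offset.
\end{enumerate}

\begin{thm}\label{thm:online}
Let $1/\sqrt{\log N}\le\eps\le1$, and fix any sequence of tokens that generates at most $N$ symbols from an alphabet of size $\sigma\le N$. Queries always return the correct symbol. With probability $1-1/\poly(N)$, the following holds after every token. If there are $m$ phrases so far, of which $r$ are copies, and they generate $n$ symbols, then the stream has at most
\[
r\log m+(m-r)\log\sigma+m\log\Bigl(1+\frac n{m^2}\Bigr)+O(\eps m\log N+\log^2N)
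\]
bits, and each of the $n$ symbols can be read in time $O(\eps^{-6}\log^2N)$.
\end{thm}
\begin{proof}
Correctness follows from the description. We bound the size first.

The headers and the indexes of each scale cost $O(1+w/\tau)$ bits per token, apart from the first header. Over all scales this is $O(1/\eps+\eps w)=O(\eps w)$. The type and length fields cost $O(\log w)$ bits per token.

A copy of length $L$ written under item~2 costs $\log L+O(\eps w)$ bits. Under item~3 we have $B^k<2m$, and the number of segments written is at most $B+1$. So the cost is at most
\[
\log B^k+\log(1+L/B^k)+O(\eps w)\le\log m+\log(1+L/m)+O(\eps w).
\]
The right-hand side also bounds the cost under item~2. The lengths of the $m$ phrases sum to $n$. By concavity, the terms $\log(1+L/m)$ sum to at most $m\log(1+n/m^2)$.

By the Chernoff bound and a union bound, with high probability every prefix with $m$ phrases has at most $2m/\tau+O(w)$ marked joins. They cost $O(mw/\tau+w^2)$ bits.

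For item~5, draw an edge between two blocks whenever a token of one writes the number of the other. No edge is drawn twice. No two edges cross, since crossing edges would give two intervals $(\prev(j),j]$ that are neither nested nor disjoint. The graph is therefore outerplanar, and has at most twice as many edges as vertices. So item~5 costs $O(mw/\tau+w)$ bits. This proves the size bound.

For the time, fix a position $\ell$. The sequence of joins leading from its phrase to its letter does not depend on the marks, and these joins are distinct. A step to a child that is not heavy at least halves the length. So the sequence splits into at most $w+1$ runs, each of which follows a heavy path. In each run, the algorithm visits only the joins up to the first marked one and those from the last marked one onwards.

In each run, reveal the coins from the beginning until a mark is found. Then reveal them from the end, until a mark is found or none remain. Every visited join has its coin revealed, and at most $2(w+1)$ of the revealed coins are marks. If more than $c\tau w$ coins are revealed, then the first $c\tau w$ of them, which are independent, contain at most $2(w+1)$ marks. For a large constant $c$ this has probability $N^{-\Omega(c)}$. A union bound over the at most $N$ positions shows that every query visits $O(\tau w)$ joins. Each visit costs $O(\tau^2w)$, for a total of $O(\tau^3w^2)=O(\eps^{-6}w^2)$.
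\end{proof}

In particular, if $m\ge\sqrt N$, the stream exceeds the plain listing by $O(\eps m\log m)$ bits. It is then $(1+O(\eps))$-competitive with that listing whenever a constant fraction of the phrases are copies.

\section{Smaller Grammars}\label{sec:small}
When $m$ is much smaller than $\sqrt n$, a name cannot hold a whole length. We then store a small fraction of the lengths, chosen so that the others can be recomputed.

\begin{thm}\label{thm:small}
Fix $C\ge1$ and $0<\eps<1$. For large $n$, every grammar with $n\le m^C$ has an encoding of $H(G)+O(\eps m\log m)$ bits with access time $2^{O((\log n)^{1-\eps/C})}$. Only the constant in the time bound depends on $C$ and $\eps$.

Consequently, for every fixed $\delta>0$ and large $n$, every grammar has an encoding of $H(G)+\delta m\log m$ bits with access time $O(n^\delta)$.
\end{thm}
\begin{proof}
Split the rules into binary ones. The new variables occur once each, so $m$ and $H(G)$ do not change. Let $\tau=\lceil C/\eps\rceil$. Use parts 1, 3 and 5 of the encoding in Section~\ref{sec:offline}, but label each reference by the preorder number of its target. This takes $H(G)+O(\eps m\log m)$ bits, and gives the two symbols of any rule in time $O(\tau)$. The access algorithm needs the lengths of $O(\tau\log n)$ phrases, so it remains to compute $\len(X)$ for a given variable $X$.

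Let the \emph{level} of $X$ be $\lfloor\log\len(X)\rfloor$, written with $t=\lceil\log(1+\log n)\rceil$ bits. Draw an edge from each variable to each variable in its rule. An edge is \emph{flat} if its ends have the same level. Otherwise its \emph{color} is the most significant bit position in which the two levels differ. We store the lengths of two sets of variables, using a bit vector and an array.
\begin{enumerate}
\item Take the $q=\lfloor\eps t/C\rfloor$ least used colors, and store the targets of all edges with these colors. There are at most $2mq/t\le2\eps m/C$ of them.
\item Each variable has at most one outgoing flat edge. Classify the variables by the length of the maximal flat path leaving them, modulo $\tau$, and store the smallest class. It has at most $m/\tau$ members.
\end{enumerate}
Since $\log n\le C\log m$, this adds $O(\eps m\log m)$ bits.

We compute $\len(X)$ recursively, stopping at letters and at stored variables. Consider a path of unstored variables. By item~2, it has fewer than $\tau$ variables on each level. Delete the $q$ chosen bit positions from all levels. By item~1, the resulting $(t-q)$-bit numbers still decrease strictly along each edge of the path that is not flat. So the path has fewer than $\tau2^{t-q}=O(\tau(\log n)^{1-\eps/C})$ variables. The recursion is binary, and the time bound follows.

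For the last statement, take $C=\max\{1,1/\delta\}$ and a sufficiently small $\eps$. If $n>m^C$, store only the tree and the labels. A query then decodes the grammar, computes all lengths and descends, in time $O(m)=O(n^\delta)$.
\end{proof}

\section{A Lower Bound and a Barrier}
We first show that the size in Corollary~\ref{cor:comp} cannot be improved in the worst case. The bound of~\cite{TTS} counts grammars without restricting $n$. Here we count distinct strings of a given length.

\begin{thm}\label{thm:lb}
There is a constant $c$ such that, for all large $m$ and all $n$ with $c\,m\log^2m\le n\le m^2$, at least $2^{m\log m-O(m)}$ binary strings of length $n$ have a grammar with at most $m$ phrases. Hence every lossless encoding uses $m\log m-O(m)$ bits on one of them.
\end{thm}
\begin{proof}
Choose $k$ with $m/(2\log m)<2^k\le m/\log m$, and let $v_i=2^{k+i}$. The string is a list of words, produced in stages. Each word of two or more letters is the definition of a variable and consists of two phrases.

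Stage $0$ lists all binary words of lengths $1,\dots,k$, each longer word being an earlier word followed by a letter. It uses at most $4v_0$ phrases, and its \emph{output} is the $v_0$ words of length $k$. Stage $i\ge1$ lists and outputs $v_i$ distinct words, each the concatenation of two output words of stage $i-1$. We stop when another word would bring the number of phrases above $m$.

Each word of stage $i\ge1$ can be chosen in at least $v_{i-1}^2-v_i\ge v_i^2/8$ ways. If it ends with phrase number $t$, then $t\le4v_0+2(v_1+\dots+v_i)=4v_i$. So there are at least $t(t-1)/128$ choices. The word boundaries are fixed, so different choices give different strings. Their number is at least
\[
\frac{(m-1)!}{(4v_0)!\;128^{m/2}}=2^{m\log m-O(m)} .
\]
Every stage that is begun has $v_i\le m$, so its words have length $2^ik\le2\log^2m$. The strings thus have a common length $O(m\log^2m)$. Padding them with zeros to length $n$ takes $O(\log n)$ more phrases. We reserve these in advance, which changes the exponent by $O(\log^2m)$.
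\end{proof}

We next give evidence that some restriction on $n$ is needed for polylogarithmic time. An \emph{addition circuit} has $k$ integer inputs and $s\ge k$ gates, each of which adds two earlier values. Let $\beta=\lfloor k/\log k\rfloor$. We take each input to be a $K$-digit number in base $\beta$, with digits in $\{1,\dots,\beta\}$. The whole input then has $I=Kk\log\beta$ bits. The task, for a fixed circuit, is to store the input so that the value of any gate can be found quickly.

\begin{thm}\label{thm:barrier}
\begin{enumerate}
\item Suppose that, for all fixed $C$ and $\eps>0$, grammars with $n\le m^C$ and $m$ large can be stored in $(1+\eps)m\log m$ bits with access time $\poly(\log n)$. Then for all fixed $c$ and $\eps>0$ there is a constant $K$ with the following property. For large $k$, the task for any circuit with at most $ck$ gates and depth at most $c\log k$ can be solved with $(1+\eps)I$ bits and time $\poly(\log k)$.
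\item Suppose that all grammars can be stored in $O(m\log m)$ bits with access time $\poly(\log n)$. Then the task for any circuit with $s=k\,\poly(\log k)$ gates and depth $\poly(\log k)$, with $K=\lceil s/k\rceil$, can be solved with $O(I)$ bits and time $\poly(\log k)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $d$ be the depth, and let $y_1,\dots,y_s$ be the values of the gates. Each is at most $V=2^{d+1}\beta^K$. Let $M$ be the least power of two greater than $4sV$, and consider the string
\[
\mathtt b^M\,\mathtt a^{y_1}\,\mathtt c^M\,\mathtt a^{y_2}\,\mathtt b^M\,\mathtt a^{y_3}\cdots,
\]
which ends with a separator after $\mathtt a^{y_s}$. The values $y_i$ sum to less than $M/4$. So the window of positions $(iM-M/2,\,iM+M/2]$ consists of a run of one separator letter, then $\mathtt a^{y_i}$, then a run of the other separator letter. Two binary searches find $y_i$ with $O(\log n)$ accesses.

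We build a grammar with binary rules. At most $K\beta$ rules generate the strings $\mathtt a^{e\beta^j}$ for $1\le e\le\beta$ and $0\le j<K$. Each input then takes $K-1$ rules, and each gate takes one. The separators take $2\log M$ rules, and the final concatenation takes $2s$. After unused variables are removed,
\[
k\le m\le(1+o(1))Kk+O(s),\qquad \log n=O(K\log k+d+\log s).
\]
In the first case, $n\le m^{O(K+c)}$ and $m\log m\le(1+o(1)+O(c/K))I$, so a large constant $K$ suffices. In the second case, $m\log m=O(I)$ and $\log n=\poly(\log k)$.
\end{proof}

The hypothesis of the second item is a positive answer to an open problem of Duyster and Kociumaka~\cite[Section 1.3]{DK}. We know of no data structures as strong as either conclusion. For the first, Valiant's method gives time $2^{(\log k)^{1-\Omega(1)}}$, as in Theorem~\ref{thm:small}. Theorem~\ref{thm:barrier} is a reduction and not an impossibility result. In particular, it leaves open whether $\sqrt n$ is the exact threshold for polylogarithmic access in optimal space.

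\begin{thebibliography}{99}\small
\bibitem{BCGNN} J. Barbay, F. Claude, T. Gagie, G. Navarro, Y. Nekrich. Efficient fully-compressed sequence representations. \emph{Algorithmica}, 2014.
\bibitem{BF} M. Bender, M. Farach-Colton. The LCA problem revisited. LATIN 2000.
\bibitem{BLRSSW} P. Bille, G. Landau, R. Raman, K. Sadakane, S. R. Satti, O. Weimann. Random access to grammar-compressed strings and trees. \emph{SIAM J. Comput.}, 2015.
\bibitem{Cla} D. Clark. \emph{Compact Pat Trees}. PhD thesis, University of Waterloo, 1996.
\bibitem{DLRR} A. Dutta, R. Levi, D. Ron, R. Rubinfeld. A simple online competitive adaptation of Lempel-Ziv compression with efficient random access support. DCC 2013. arXiv:1301.2495.
\bibitem{DK} A. Duyster, T. Kociumaka. Random access in grammar-compressed strings: optimal trade-offs in almost all parameter regimes. ICALP 2026. arXiv:2602.10864.
\bibitem{Eli} P. Elias. Efficient storage and retrieval by content and address of static files. \emph{J. ACM}, 1974.
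\bibitem{GIM} T. Gagie, T. I, G. Manzini, G. Navarro, H. Sakamoto, L. Seelbach Benkner, Y. Takabatake. Practical random access to SLP-compressed texts. SPIRE 2020. arXiv:1910.07145.
\bibitem{GJL} M. Ganardi, A. Je\.z, M. Lohrey. Balancing straight-line programs. \emph{J. ACM}, 2021.
\bibitem{GOR} R. Grossi, A. Orlandi, R. Raman. Optimal trade-offs for succinct string indexes. ICALP 2010.
\bibitem{Hel} M. Hellman. A cryptanalytic time-memory trade-off. \emph{IEEE Trans. Inf. Theory}, 1980.
\bibitem{Jac} G. Jacobson. Space-efficient static trees and graphs. FOCS 1989.
\bibitem{KY} J. Kieffer, E.-H. Yang. Grammar-based codes: a new class of universal lossless source codes. \emph{IEEE Trans. Inf. Theory}, 2000.
\bibitem{MTSS} S. Maruyama, Y. Tabei, H. Sakamoto, K. Sadakane. Fully-online grammar compression. SPIRE 2013.
\bibitem{MSSZ} I. M\"uller, P. Sanders, R. Schulze, W. Zhou. Retrieval and perfect hashing using fingerprinting. SEA 2014.
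\bibitem{MRRR} J. I. Munro, R. Raman, V. Raman, S. S. Rao. Succinct representations of permutations and functions. \emph{Theor. Comput. Sci.}, 2012.
\bibitem{Mye} E. Myers. An applicative random-access stack. \emph{Inf. Process. Lett.}, 1983.
\bibitem{NS} G. Navarro, K. Sadakane. Fully functional static and dynamic succinct trees. \emph{ACM Trans. Algorithms}, 2014.
\bibitem{NW} C. Nevill-Manning, I. Witten. Identifying hierarchical structure in sequences: a linear-time algorithm. \emph{J. Artif. Intell. Res.}, 1997.
\bibitem{SG} K. Sadakane, R. Grossi. Squeezing succinct data structures into entropy bounds. SODA 2006.
\bibitem{SNYI} H. Shibata, Y. Nakashima, Y. Yamaguchi, S. Inenaga. LZBE: an LZ-style compressor supporting $O(\log n)$-time random access. arXiv:2506.20107.
\bibitem{TTS} Y. Tabei, Y. Takabatake, H. Sakamoto. A succinct grammar compression. CPM 2013. arXiv:1304.0917.
\bibitem{TI} A. Takasaka, T. I. Space-efficient SLP encoding for $O(\log N)$-time random access. arXiv:2406.15011.
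\bibitem{Val} L. Valiant. Graph-theoretic arguments in low-level complexity. MFCS 1977.
\bibitem{VY} E. Verbin, W. Yu. Data structure lower bounds on random access to grammar-compressed strings. CPM 2013.
\bibitem{LZ78} J. Ziv, A. Lempel. Compression of individual sequences via variable-rate coding. \emph{IEEE Trans. Inf. Theory}, 1978.
\end{thebibliography}
\end{document}
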